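# Guaranteed Variance Reduction in Linear SIMO Models with Spatially Correlated Noise: When It Can and Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the modules of a single-input multi-output (SIMO) model use nested subsets of one basis, the total variance of a target module is a known function of the noise covariance and the model orders. We ask what these data guarantee when the bases are unrelated. The noise is temporally white with known covariance, and the order of each additional module is at most a given fraction of the target order. The worst case is taken over the input, the basis functions and the target order. We prove that no algorithm accepting an arbitrary number of sensors can distinguish sensors that always remove 99% of the variance from sensors that may remove only 1%. This holds already for FIR models with selected lags and a multisine input. The proof is a reduction from the theorem MIP\* = RE. We then give two settings in which the obstruction disappears. For rational models with consecutive numerator lags and arbitrary stable poles and dead times, the worst case is approximated, with an error bound, by problems of bounded order, and is therefore computable. For noise whose partial correlations are non-negative up to sign changes of the outputs, the nested formula is the exact worst case over all linear model structures.

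## 1 Introduction

An additional sensor can improve the estimate of a transfer function even if it does not measure the output of that transfer function. It is enough that the noise at the new sensor reveals something about the noise at the old one. The price is that the dynamics seen by the new sensor must be estimated too. Sensors are usually chosen before these dynamics are known, so one would like to bound the benefit using only the noise covariance and the complexity of the modules.

Everitt, Bottegal, Rojas and Hjalmarsson (2015a) obtained an answer of this kind for SIMO models in which module $i$ uses the first $n_i$ elements of a common orthonormal basis. Integrated over frequency, their expression for the variance of a target module, here numbered 0, is

$$
J=\sum_{k=1}^{n_0}\lambda_{0|\{j:\,n_j<k\}}. \tag{1}
$$

Here $\lambda_{0|A}$ is the variance left in the target noise after linear estimation from the noise sources in the set $A$. Neither the basis nor the input appears in (1). The derivation, however, requires the modules to share their poles.

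Related results exist for multi-input single-output (MISO) models (Gevers et al., 2006; Ramazi et al., 2014) and for multivariable models (Everitt et al., 2015b). Once the model structure and the input are fully specified, the variance can be written in terms of orthogonal projections (Ninness and Hjalmarsson, 2004; Hjalmarsson and Mårtensson, 2011). In econometrics the problem is called seemingly unrelated regressions (Zellner, 1962). There, the gain has been evaluated for particular regressor configurations (Zellner and Huang, 1962), and the cases without gain have been characterized (Qian and Bednarek, 2015). To our knowledge, the best guarantee that follows from the noise covariance and the orders alone has not been determined.

Undecidable problems are familiar in control theory (Blondel and Tsitsiklis, 2000). The one found here derives from the theorem MIP\* = RE on games with entangled players (Ji et al., 2020). Such games have recently also been used to study the capacity of Gaussian networks (arXiv:2612.51166).

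### 1.1 Contribution of this paper

We begin with an example with four outputs and a white input. The target is

$$
y_0(t)=\theta_{0,1}u(t-1)+\theta_{0,2}u(t-2)+e_0(t),
$$

and each of three further sensors has one unknown gain:

$$
y_j(t)=\theta_j\big[\cos\beta_j\,u(t-1)+\sin\beta_j\,u(t-2)\big]+e_j(t),\qquad j=1,2,3.
$$

All noise sources have unit variance. The correlation of $e_0$ with each of the others is $1/4$, and the correlation between any two of the others is $-2/5$.

If all angles $\beta_j$ are zero, (1) applies, and 53% of the variance of the target remains. With angles $0^\circ,0^\circ,90^\circ$, 86% remains. This is the worst that can happen when the modules select their basis functions from a common orthonormal basis. With angles $0^\circ,120^\circ,240^\circ$, however, 88% remains.

The excess arises because the projections onto the model spaces do not commute. The same mechanism, with the same angles, produces a standard violation of Bell's inequalities. With more sensors the effect can account for almost all of the variance. Our contributions are as follows.

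- We prove that it is undecidable whether an added sensor is guaranteed to remove almost all of the variance, or may remove almost none. The number $m$ of additional sensors is part of the problem data, and the target order is unrestricted. No algorithm approximates the worst-case variance within a computable factor $m^{o(1)}$.
- For rational models with consecutive numerator lags, we reduce the worst case to problems of total order at most $L$. The error is $O(\log L/L)$ for fixed noise covariance, so this guarantee is computable.
- Under a sign condition on the inverse noise covariance, we show that (1) bounds the variance for every linear model structure and every input. Without the condition, the guarantee obtained from (1) is too optimistic by at most a factor $m$.

Section 2 defines the guarantee and Section 3 states the main results. Section 4 treats the input spectrum, Section 5 the correlation structure, and Section 6 MISO models. Section 7 concludes. The longer proofs are in the appendices.

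## 2 Problem Statement

Consider a target module and $m\ge1$ additional modules,

$$
y_i(t)=G_i(q,\theta_i)u(t)+e_i(t),\qquad G_i(q,\theta_i)=\sum_{k=1}^{n_i}\theta_{i,k}\mathcal B_{i,k}(q),\qquad i=0,\dots,m, \tag{2}
$$

where $q^{-1}$ is the unit delay. The $\mathcal B_{i,k}$ are real, stable, causal and rational. We require $n_0\ge1$ and allow $n_j=0$ for $j\ge1$. A choice of orders, basis functions and input is called a *structure*.

**Assumption 1.** The noise $e=(e_0,\dots,e_m)^T$ has zero mean and known covariance $\Lambda>0$. It is temporally white and independent of $u$. The input is stationary with zero mean, and its sample covariances converge to its covariances. For each $i$, the regressors $\varphi_{i,k}(t)=\mathcal B_{i,k}(q)u(t)$ are linearly independent. The data are generated by (2) for some parameter value.

This assumption holds throughout. Two classes of structures are of special interest.

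**Definition 1.** In a *lag structure*, every $\mathcal B_{i,k}$ is a pure delay. In a *rational structure*, $\mathcal B_{i,k}(q)=F_i(q)q^{-k}$ for $k=1,\dots,n_i$, where $F_i$ is any stable causal rational filter.

**Remark 1.** Rational structures include FIR models with dead times and fixed denominator models, with different poles in different modules. The gradient of an identifiable output-error model with denominator $A_i$ also spans such a space, with $F_i=A_i^{-2}$ (Ninness and Hjalmarsson, 2004). In a lag structure, the lags need not be consecutive.

### 2.1 Weighted least-squares estimate

Put $K=\Lambda^{-1}$ and $\lambda_0=\Lambda_{00}$. The asymptotic covariance of the least-squares estimate with weight $K$ is the inverse of the matrix with entries

$$
K_{ij}\,\mathrm E[\varphi_{i,k}(t)\varphi_{j,l}(t)] \tag{3}
$$

(Ljung, 1999). For Gaussian noise it equals the Cramér–Rao bound. We measure the accuracy of the target by its total variance

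$$
J=\operatorname{Tr}\big(\operatorname{AsCov}\hat\theta_0\;\mathrm E[\varphi_0\varphi_0^T]\big)
=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{AsVar}\hat G_0(e^{\mathrm i\omega})\,\Phi_u(\omega)\,d\omega ,
$$

where the input spectrum $\Phi_u$ may contain spectral lines. Using $y_0$ alone gives $J=n_0\lambda_0$. Hence $R=J/(n_0\lambda_0)\in(0,1]$ is the fraction of the variance that remains when all sensors are used.

**Definition 2.** An *order profile* is a rational vector $\nu\in[0,1]^m$. The *guarantee* is

$$
V(\Lambda,\nu)=\sup\{R:\ \text{structures with } n_j\le\nu_jn_0,\ j=1,\dots,m\}.
$$

The suprema over lag structures and over rational structures are denoted by $V_{\rm lag}$ and $V_{\rm rat}$.

### 2.2 Geometry of the total variance

Let $S_i$ be the span of $\varphi_{i,1}(t),\dots,\varphi_{i,n_i}(t)$, with covariance as inner product. A change of basis within $S_i$ does not affect $J$. We can therefore define $J(S)$ for any tuple $S=(S_0,\dots,S_m)$ of subspaces of a finite-dimensional real or complex inner product space $\mathcal H$.

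Let $\Pi_i$ be the orthogonal projection onto $S_i$, and let $\Pi=\operatorname{diag}(\Pi_0,\dots,\Pi_m)$. Invert $\Pi(K\otimes I)\Pi$ on the range of $\Pi$, and call the diagonal block acting on $S_0$ of this inverse $P_0$. By (3), $J(S)=\operatorname{Tr}P_0$. Every tuple of subspaces of $\mathbb R^n$ with $S_0\neq0$ comes from a structure: use a white input and regard vectors as impulse responses.

We write $\|\cdot\|_1$ for the trace norm and

$$
\kappa(f)=\sum_{i,j}K_{ij}\langle f_i,f_j\rangle,\qquad f\in\mathcal H^{m+1}.
$$

**Lemma 1.** *Let $c$ be the condition number of $\Lambda$.*

*(a) For $g\in S_0$,*
$$
\langle g,P_0^{-1}g\rangle=\min\{\kappa(f):\ f_0=g,\ f_j\in S_j\}. \tag{4}
$$
*Discarding sensor $j$ is equivalent to setting $S_j=\mathcal H$. Replacing every $S_j$ by $\Pi_0S_j$ does not decrease $J$.*

*(b) $J$ extends from projections to tuples of Hermitian operators $0\le X_i\le I$. The extension is non-decreasing in each $X_i$, is additive over orthogonal direct sums, and satisfies*
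$$
|J(X)-J(X')|\le\lambda_0c^2\sum_i\|X_i-X_i'\|_1 .
$$

*(c) Let $S^{(k)}$ be a sequence of tuples in $\mathcal H$. If, for each $i$, every vector of $S_i$ is a limit of vectors from $S_i^{(k)}$, then $\liminf_kJ(S^{(k)})\ge J(S)$.*

**Proof.** See Appendix A. ∎

### 2.3 Non-estimable part of the noise

Suppose that every $S_i$ is spanned by a subset of one orthonormal basis. By additivity and (4), a basis vector in $S_0$ contributes $\lambda_{0|A}$ to $J$, where $A$ is the set of modules that do not contain it. This is the mechanism found by Everitt et al. (2015a), and for nested subspaces it gives (1).

Since $\lambda_{0|A}$ decreases as $A$ grows, the supremum of $R$ over nested structures with $n_j\le\nu_jn_0$ is

$$
V_{\rm nest}(\Lambda,\nu)=\frac1{\lambda_0}\int_0^1\lambda_{0|\{j:\,\nu_j<t\}}\,dt. \tag{5}
$$

Ordinary FIR models attain it. Thus $V_{\rm lag}$ and $V_{\rm rat}$ both lie between $V_{\rm nest}$ and $V$.

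### 2.4 The introductory example

In Section 1.1, $\lambda_{0|A}$ equals $1,\ 15/16,\ 19/24,\ 1/16$ for $|A|=0,1,2,3$. The first two choices of angles give $R=17/32$ and $R=83/96$.

This sequence is decreasing and concave in $|A|$. With a common orthonormal basis and $n_j\le n_0/2$, the average of $|A|$ is at least $3/2$. Jensen's inequality then gives $R\le83/96$ for every $n_0$.

For the third choice we use $K_{00}=16$, $K_{0j}=-20$, $K_{jj}=190/7$ and $K_{jk}=185/7$. Let $s_j=(\cos\beta_j,\sin\beta_j)^T$. The numbers $\langle g,s_j\rangle$ sum to zero, and their squares sum to $\frac32\|g\|^2$. Hence (4) gives

$$
P_0^{-1}=\Big(16-\frac{400\cdot 3/2}{190/7+185/14}\Big)I=\frac{128}{113}I,
$$

so $R=113/128>83/96$.

## 3 Main results

The first result concerns the value of a single sensor, numbered 1, which measures only noise.

**Theorem 1.** *There is an algorithm which, given a Turing machine and a rational $\varepsilon\in(0,1/2)$, produces a number $m$, a rational covariance matrix $\Lambda>0$ and a finite list of order profiles, all with $\nu_1=0$, such that:*

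1. *If sensor 1 is discarded, then $R\ge1-\varepsilon$ for every structure.*
2. *If the machine does not halt, then $V(\Lambda,\nu)\le\varepsilon$ for every $\nu$ in the list.*
3. *If the machine halts, then $V_{\rm lag}(\Lambda,\nu)\ge1-\varepsilon$ for some $\nu$ in the list.*

*For a fixed machine, $m$ is bounded by a polynomial in $1/\varepsilon$.*

**Proof.** See Appendix B. ∎

**Corollary 1.** *Consider pairs $(\Lambda,\nu)$ with rational entries and arbitrary $m$. The following statements hold for $V$ and for $V_{\rm lag}$.*

*(a) Fix a rational $\varepsilon\in(0,1/2)$. An algorithm that enumerates only pairs with $V<1-\varepsilon$ must omit a pair with $V\le\varepsilon$. In particular, no algorithm distinguishes $V\le\varepsilon$ from $V\ge1-\varepsilon$.*

*(b) Let $a(m)\ge1$ be a computable integer sequence with $\log a(m)=o(\log m)$. No algorithm returns, for every pair, a rational number between $V$ and $a(m)V$.*

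**Proof.** (a) Suppose that no such pair is omitted. Then a machine fails to halt exactly when all the finitely many pairs from Theorem 1 are eventually enumerated. But the non-halting machines cannot be enumerated.

(b) For a fixed machine, $a(m)\varepsilon\to0$ as $\varepsilon\to0$. Try $\varepsilon=1/4,1/8,\dots$ until $a(m)\varepsilon<1/2$. The machine then halts exactly when the returned number exceeds $1/2$ for some profile in the list. ∎

**Remark 2.** Part (a) applies to every sound method of deriving variance bounds whose derivations can be checked mechanically, such as a hierarchy of semidefinite relaxations. Each such method fails to certify a reduction of more than 1% in some problem where the reduction is always at least 99%.

**Remark 3.** The mechanism can be read from (4). A perturbation $g$ of the target is hard to detect if the other modules can be perturbed so that $\kappa$ stays small. In the construction, certain linear combinations of the outputs are almost free of noise. To go unnoticed in these combinations, $g$ must be split into pieces, in several mutually consistent ways, with each piece lying in one model space. The order constraints limit the ranks of the maps from $g$ to its pieces. If a fixed fraction of all directions $g$ can be split, these maps yield a strategy for a game with entangled players.

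**Remark 4.** For fixed orders, the worst case is computable by quantifier elimination (Tarski, 1951). Consequently, no computable function of $(\Lambda,\nu)$ bounds the first target order at which a structure with $R>1/2$ appears, when one exists.

Rational structures behave differently: nothing substantially new appears at high orders. For $s=(s_0,\dots,s_m)\in\mathbb N^{m+1}$, write $|s|=\sum_is_i$. A *Krylov tuple of type $s$* consists of complex subspaces

$$
S_i=\operatorname{Span}\{v_i,Hv_i,\dots,H^{s_i-1}v_i\},\qquad \dim S_i=s_i,
$$

with one Hermitian matrix $H$ common to all $i$. We set $v_i=0$ if $s_i=0$. Compressing $H$ to $\sum_iS_i$ leaves the subspaces unchanged, so matrices of size $|s|$ suffice.

Let $W(s)$ be the supremum of $J$ over Krylov tuples of type $s$. Define $V_L$ by the linear program

$$
V_L=\frac1{\lambda_0}\max\Big\{\sum_{0<|s|\le L}x_sW(s):\ x_s\ge0,\ \ \sum_sx_ss_0=1,\ \ \sum_sx_ss_j\le\nu_j\ \text{ for } j\ge1\Big\}. \tag{6}
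$$

**Theorem 2.** *Let $c$ be the condition number of $\Lambda$. There is an absolute constant $C$ such that, for every order profile and every $L\ge8(m+1)$,*

$$
V_L\le V_{\rm rat}(\Lambda,\nu)\le V_L+C(m+1)^2c^2\,\frac{\log L}{L}.
$$

*For rational $\Lambda$, the guarantee $V_{\rm rat}(\Lambda,\nu)$ can therefore be computed to any prescribed accuracy.*

**Proof.** See Appendix C. ∎

**Remark 5.** The error bound requires neither a stability margin for the poles nor any smoothness of the input spectrum. The proof uses the fact that a delay maps each model space into itself, except for one direction. This allows the problem to be cut into frequency bands at a logarithmic cost per cut. Lag structures with many gaps lack this property. We make no claim that the resulting algorithm is efficient.

## 4 Effect of input spectrum

With a white input, a lag structure has a common orthonormal basis, and Section 2.3 gives its variance. With a multisine input, lag structures are as unfavourable as arbitrary ones.

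**Theorem 3.** *For every $\Lambda>0$ and every order profile, $V_{\rm lag}(\Lambda,\nu)=V(\Lambda,\nu)$. The supremum is approached with multisine inputs and with a target that uses the consecutive lags $1,\dots,n_0$.*

**Proof.** Take any structure with $n_j\le\nu_jn_0$ and total variance $J_0$. Project its spaces onto $S_0$ and form the direct sum of $r$ copies. Then add $p$ dimensions to the target space, where $p\nu_j\ge1$ whenever $\nu_j>0$. By Lemma 1 we obtain a tuple with

$$
S_j\subset S_0=\mathbb R^d,\qquad d=rn_0+p,\qquad \dim S_j\le rn_j,\qquad J(S)\ge rJ_0 .
$$

Choose $\omega_1,\dots,\omega_d\in(0,\pi)$ which, together with $\pi$, are rationally independent. Let $u(t)=\sqrt2\sum_l\cos(\omega_lt+\psi_l)$, with independent uniform phases. The map

$$
u(t-k)\mapsto z_k=(e^{\mathrm ik\omega_1},\dots,e^{\mathrm ik\omega_d})
$$

is an isometry into $\mathbb C^d=\mathbb R^d\oplus\mathrm i\mathbb R^d$, regarded as a real space. The vectors $z_1,\dots,z_{2d}$ form a basis, because a non-zero real polynomial of degree below $2d$ cannot vanish at all points $e^{\pm\mathrm i\omega_l}$. We give these $2d$ lags to the target.

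By Kronecker's theorem, the $z_k$, $k\ge1$, are dense in the set of vectors with unimodular entries. Let $\eta>0$. If $S_j\ne0$, give module $j$ lags for which $z_k$ is within $\eta^2$ of the vectors

$$
\mathbf 1,\qquad \mathrm i\mathbf 1,\qquad e^{\mathrm i\eta s},\qquad \mathrm ie^{\mathrm i\eta s}.
$$

Here $\mathbf 1$ is the vector of ones, $s$ runs through a basis of $S_j$, and the exponential acts entrywise. Drop any redundant lags. At most $2(rn_j+1)\le2d\nu_j$ remain.

As $\eta\to0$, differences of these vectors divided by $\eta$ tend to $\mathrm is$ and $-s$. So every vector of $S_j\oplus\mathrm iS_j$ is a limit of vectors from the new model space. Lemma 1 gives $\liminf J\ge2rJ_0$. Hence $V_{\rm lag}\ge rJ_0/(d\lambda_0)$, and we let $r\to\infty$. ∎

## 5 Effect of correlation structure

We now describe a class of noise covariances for which (5) is the answer in full generality.

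**Definition 3.** The noise is *attractive* if, after changing the signs of some outputs, all off-diagonal entries of $\Lambda^{-1}$ are non-positive.

Any two outputs have attractive noise. So does one common disturbance added to independent sensor noise, as the matrix inversion lemma shows. Another example is noise that is Gauss–Markov along a line or a tree of sensors. The proof below uses the walk expansion of an inverse matrix, familiar from Gaussian graphical models (Malioutov et al., 2006).

**Theorem 4.** *(a) If the noise is attractive, then every structure satisfies*

$$
J\le\sum_{k=1}^{n_0}\lambda_{0|\{j:\,n_j<k\}},
$$

*with equality for nested model spaces. In particular, $V=V_{\rm lag}=V_{\rm rat}=V_{\rm nest}$.*

*(b) For every $\Lambda>0$ and every order profile, $V\le mV_{\rm nest}$. The factor $m$ cannot be reduced.*

**Proof.** (a) Sign changes do not affect $J$, so assume $K_{ij}\le0$ for $i\ne j$. With $\sigma=1/\|K\|$, the matrix $Q=I-\sigma K$ has non-negative entries. The series (A.1) gives

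$$
J=\sigma\sum_{r\ge0}\ \sum_{\substack{i_0,\dots,i_r\\ i_0=i_r=0}}Q_{i_0i_1}\cdots Q_{i_{r-1}i_r}\operatorname{Tr}(\Pi_{i_0}\cdots\Pi_{i_r}).
$$

Each product of projections has norm at most one and rank at most $\min_ln_{i_l}$. Its trace is therefore at most $\min_ln_{i_l}$. Nested subspaces of the same dimensions give equality in all terms at once, and for them $J$ is given by (1).

(b) Number the sensors so that $\nu_1\le\dots\le\nu_m$. Replace $S_j$ by $\Pi_0S_1+\dots+\Pi_0S_j$. By Lemma 1, this does not decrease $J$. The new spaces are nested, with dimensions at most $m\nu_jn_0$. Hence

$$
R\le\frac1{\lambda_0}\int_0^1\lambda_{0|\{j:\,m\nu_j<t\}}\,dt=\frac m{\lambda_0}\int_0^{1/m}\lambda_{0|\{j:\,\nu_j<t\}}\,dt\le mV_{\rm nest}.
$$

For sharpness, let $\nu_j=1/m$ and define $K$ by

$$
\kappa(f)=\|f_0\|^2+\delta\sum_{j\ge1}\|f_j\|^2+\delta^{-1}\Big\|f_0-\sum_{j\ge1}f_j\Big\|^2 .
$$

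Then $(1+\delta)^{-1}\le\lambda_0\le1$ and $\lambda_{0|\{1,\dots,m\}}=\delta/(1+\delta)$, so $V_{\rm nest}\le1/m+\delta$. Use a white input, give the target the lags $1,\dots,m$, and give module $j$ the lag $j$. Taking $f_j=\Pi_jg$ in (4) shows that $R\ge(1+\delta)^{-1}$. Now let $\delta\to0$. ∎

## 6 Connection with MISO models

Consider $y(t)=\sum_iG_i(q,\theta_i)u_i(t)+e(t)$, where $e$ is white with variance $\lambda$. Suppose that the inputs have spectrum $\Sigma\,\Phi_u(\omega)$ for a constant real matrix $\Sigma>0$. The information matrix is then (3) with $K=\Sigma/\lambda$.

The results on $V$, $V_{\rm lag}$ and $V_{\rm rat}$ therefore carry over with $\Lambda=\lambda\Sigma^{-1}$. The normalization $n_0\lambda_0$ becomes the level at which the variance saturates in Ramazi et al. (2014). Theorem 4(a) applies when the inputs, after sign changes, have non-positive correlations.

## 7 Conclusions

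We have studied how much reduction in total variance is guaranteed by the covariance of temporally white noise and by the relative model orders. For attractive noise, the formula of Everitt et al. (2015a) is the exact guarantee, without any assumption of shared poles. For general noise and rational structures, the guarantee is computable from problems of bounded order. For general noise and freely selected lags, it is undecidable whether an added sensor is nearly perfect or possibly nearly useless.

The undecidable family uses an unbounded number of sensors and specially constructed covariances. We do not know whether a fixed number of sensors suffices. The best computable approximation factor also remains open: Corollary 1 excludes $m^{o(1)}$, while Theorem 4 achieves $m$.

## A Proof of Lemma 1

(a) The operator $P_0^{-1}$ is a Schur complement, and the quadratic form of a Schur complement is obtained by minimizing over the eliminated variables. This is (4). The same fact, applied to $K$, shows that discarding sensor $j$ amounts to minimizing $\kappa$ freely over $f_j$.

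If $\Pi_0$ acts on every component of $f$, then

$$
\kappa(f)=\kappa(\Pi_0f)+\kappa(f-\Pi_0f)\ge\kappa(\Pi_0f).
$$

Projecting the spaces therefore cannot increase the minimum in (4), and so cannot decrease $P_0$.

(b) Put $\sigma=1/\|K\|\le\lambda_0$ and $Q=I-\sigma K$, and write $Q$ also for $Q\otimes I$. Then $\|Q\|=1-1/c$. For $X=\operatorname{diag}(X_0,\dots,X_m)$, define

$$
P(X)=\sigma X(I-QX)^{-1}=\sigma\sum_{r\ge0}X(QX)^r, \tag{A.1}
$$

and let $J(X)$ be the trace of its $(0,0)$ block. For $X=\Pi$, this is the Neumann series for the inverse of $\Pi(K\otimes I)\Pi$ on the range of $\Pi$. So the definition extends $J$, and additivity is immediate.

Moreover,

$$
P(X)-P(X')=\sigma(I-XQ)^{-1}(X-X')(I-QX')^{-1}.
$$

Both inverses have norm at most $c$, which proves the Lipschitz bound. The derivative of $P$ in a direction $\Delta\ge0$ is $\sigma T\Delta T^*\ge0$, where $T=(I-XQ)^{-1}$. This proves monotonicity.

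(c) Choose a subsequence along which $J(S^{(k)})$ tends to its lower limit and all the projections converge. The $i$th limit projection fixes $S_i$, and hence dominates $\Pi_i$. Now apply (b). ∎

## B Proof of Theorem 1

### B.1 Projection games

A *projection game* consists of a rational probability distribution on a finite set of question pairs $(x,y)$, a set of $\ell$ answers, and a partial map $\pi_{xy}$ from answers to answers for each pair. The first player receives $x$ and answers $a$. The second receives $y$ and answers $b$. They win if $b=\pi_{xy}(a)$.

We take the two question sets to be disjoint and remove questions of probability zero. Averages over questions are denoted by $\mathrm E$. For $n\times n$ matrices we write $\tau=\operatorname{Tr}/n$. A *projective measurement* is a family of orthogonal projections with sum $I$.

The following known result is the only fact about entangled games that we need.

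**Lemma B.1** (Ji et al., 2020; Dinur et al., 2015). *There are a rational constant $\gamma\in(0,1)$ and an algorithm which maps a Turing machine and an integer $r\ge1$ to a projection game with the following properties. The numbers of questions and answers are at most $M^r$, where $M$ depends only on the machine.*

*(i) If the machine halts, there are projective measurements $\{A_{xa}\}_a$ and $\{B_{yb}\}_b$ on some $\mathbb R^n$ such that, for every pair that is asked and every $b$,*
$$
B_{yb}=\sum_{a:\,\pi_{xy}(a)=b}A_{xa}.
$$

*(ii) If it does not halt, then for every $n$ and all real positive semidefinite $n\times n$ matrices with $\sum_aA_{xa}\le I$ and $\sum_bB_{yb}\le I$,*
$$
\mathrm E\sum_{a,b:\,\pi_{xy}(a)=b}\tau(A_{xa}B_{yb})\le\gamma^r .
$$

We recall how this form follows from the cited results; see also Taller and Vidick (2025, Section 2.5). Ji et al. construct a game whose entangled value is at most $1/2$ if the machine does not halt. If it halts, there are finite-dimensional projective measurements, one for each question. They commute for each pair of questions that is asked, and their products vanish on rejected pairs of answers.

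Now send both questions to the first player and a random one of them to the second, and check acceptance and consistency. This is a projection game, and the products of the commuting projections satisfy (i). Dinur et al. show that this transformation turns an entangled value $w$ into at most $\sqrt{(1+w)/2}$. They also show that $r$-fold parallel repetition of a projection game of value $w$ has value at most $(1-C_1(1-w)^{C_2})^{r/2}$, with absolute constants $C_1,C_2>0$.

Tensor products preserve (i), and so does identifying $\mathbb C^n$ with $\mathbb R^{2n}$. Finally, the matrices in (ii) can be completed to measurements. On a maximally entangled state, these win with probability at least the left side of (ii).

### B.2 The covariance matrix and the order profiles

Put $\alpha=\varepsilon/4$. Take the game of Lemma B.1 with the smallest $r$ such that

$$
\gamma^r<2^{-18}\alpha^{10}. \tag{B.1}
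$$

Besides the target and sensor 1, introduce one sensor for each pair $(x,a)$ and one for each pair $(y,b)$. Since $r=O(\log(1/\varepsilon))$, the number $m$ is polynomial in $1/\varepsilon$ for a fixed machine.

Define $K$ through its quadratic form:

$$
\begin{aligned}
\kappa(f)={}&\|f_0\|^2+\alpha\Big(\|f_1\|^2+\mathrm E\sum_a\|f_{xa}\|^2+\mathrm E\sum_b\|f_{yb}\|^2\Big)\\
&+2^{12}\alpha^{-7}\,\mathrm E\Big(\Big\|f_0-f_1-\sum_bf_{yb}\Big\|^2+\sum_b\Big\|f_{yb}-\sum_{a:\,\pi_{xy}(a)=b}f_{xa}\Big\|^2\Big).
\end{aligned} \tag{B.2}
$$

The matrix $K$ is rational and positive definite, and we set $\Lambda=K^{-1}$. The list consists of all profiles with entries in $\{0,1/\ell,\dots,1\}$ such that

$$
\nu_1=0,\qquad\sum_a\nu_{xa}\le2\ \text{ for all }x,\qquad\sum_b\nu_{yb}\le2\ \text{ for all }y. \tag{B.3}
$$

### B.3 Statements 1 and 3

We always have $\kappa(f)\ge\|f_0\|^2$. Taking $f_0=f_1=g$ and all other components zero gives $\kappa(f)=(1+\alpha)\|g\|^2$. Since $1/\lambda_0$ is the minimum of $\kappa$ over scalar components with $f_0=1$,

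$$
(1+\alpha)^{-1}\le\lambda_0\le1. \tag{B.4}
$$

If sensor 1 is discarded, this choice of $f$ is admissible in (4) for every structure. Then $P_0\ge(1+\alpha)^{-1}I$, and statement 1 follows.

Suppose that the machine halts. Let $S_0=\mathbb R^n$ and $S_1=0$, and let $S_{xa}$ and $S_{yb}$ be the ranges of the projections in Lemma B.1(i). Round each ratio $\dim S_j/n$ up to a multiple of $1/\ell$. The resulting profile satisfies (B.3).

For $g\in\mathbb R^n$, take $f_0=g$, $f_1=0$, $f_{xa}=A_{xa}g$ and $f_{yb}=B_{yb}g$. The second line of (B.2) vanishes, and $\kappa(f)=(1+2\alpha)\|g\|^2$. Hence $R\ge(1+2\alpha)^{-1}>1-\varepsilon$. Statement 3 now follows from Theorem 3.

### B.4 Statement 2

Suppose that some structure obeys a profile in the list and has $R>\varepsilon$. We construct matrices that violate Lemma B.1(ii), so that the machine must halt.

Identify $S_0$ with $\mathbb R^n$, and write $\|Z\|_2^2=\tau(Z^TZ)$. For every matrix $Z$,

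$$
|\tau(Z)|\le(\operatorname{rank}Z/n)^{1/2}\|Z\|_2 .
$$

The Cauchy–Schwarz inequality therefore gives

$$
\sum_k\operatorname{rank}Z_k\le2n\quad\Longrightarrow\quad\sum_k\|Z_k\|_2^2\ge\frac12\Big(\sum_k\tau(Z_k)\Big)^2. \tag{B.5}
$$

*Step 1: maps of low rank.* We have $P_0\le I$ by (4), and $\tau(P_0)>\varepsilon\lambda_0\ge2\alpha$ by (B.4). Let $X_0$ be the spectral projection of $P_0$ for the eigenvalues that are at least $\alpha$. Then $\tau(P_0)\le\tau(X_0)+\alpha$, so $\tau(X_0)\ge\alpha$.

For $g\in\mathbb R^n$, let $f$ be the minimizer in (4) with $f_0=X_0g$. It depends linearly on $g$. Define $n\times n$ matrices by $X_jg=\Pi_0f_j$. Then $\operatorname{rank}X_j\le n_j$, and (B.3) gives

$$
X_1=0,\qquad\sum_a\operatorname{rank}X_{xa}\le2n,\qquad\sum_b\operatorname{rank}X_{yb}\le2n .
$$

Introduce

$$
Y_x=\sum_aX_{xa}^TX_{xa},\qquad Y_y=\sum_bX_{yb}^TX_{yb},
$$

$$
\Delta_y=X_0-\sum_bX_{yb},\qquad\Delta_{xyb}=X_{yb}-\sum_{a:\,\pi_{xy}(a)=b}X_{xa}.
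$$

We have $\kappa(\Pi_0f)\le\kappa(f)\le\alpha^{-1}\|g\|^2$. Averaging over an orthonormal basis of vectors $g$ and using (B.2) yields

$$
\mathrm E\,\tau(Y_x+Y_y)\le\alpha^{-2},\qquad\mathrm E\Big(\|\Delta_y\|_2^2+\sum_b\|\Delta_{xyb}\|_2^2\Big)\le2^{-12}\alpha^6 .
$$

By Markov's inequality, with probability at least $1/2$ the pair $(x,y)$ satisfies both

$$
\tau(Y_x+Y_y)\le4\alpha^{-2}\qquad\text{and}\qquad\|\Delta_y\|_2^2+\sum_b\|\Delta_{xyb}\|_2^2\le(\alpha^3/32)^2 . \tag{B.6}
$$

*Step 2: the strategy.* Let $C_x$ and $C_y$ be the spectral projections of $Y_x$ and $Y_y$ for the interval $[0,16\alpha^{-3}]$. Put

$$
A_{xa}=\frac{\alpha^3}{16}\,C_xX_{xa}^TX_{xa}C_x,\qquad B_{yb}=\frac{\alpha^3}{16}\,C_yX_{yb}^TX_{yb}C_y .
$$

These matrices are positive semidefinite, with $\sum_aA_{xa}\le I$ and $\sum_bB_{yb}\le I$.

*Step 3: little is lost by the cut-off.* Fix a pair satisfying (B.6). Let $C$ be the orthogonal projection onto the intersection of the ranges of $C_x$ and $C_y$. Then

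$$
\tau(I-C)\le\tau(I-C_x)+\tau(I-C_y)\le\frac{\alpha^3}{16}\,\tau(Y_x+Y_y)\le\frac\alpha4 .
$$

It follows that

$$
\sum_b\tau(X_{yb}C)\ge\tau(X_0)-\tau(I-C)-\|\Delta_y\|_2\ge\frac\alpha2 .
$$

By (B.5), $\tau(CY_y)=\sum_b\|X_{yb}C\|_2^2\ge\alpha^2/8$. The matrix $C_yY_y$ is positive semidefinite, $C_x\ge C$, and $CC_y=C$. Therefore

$$
\tau(C_xC_yY_y)\ge\tau(CY_y)\ge\alpha^2/8. \tag{B.7}
$$

*Step 4: the winning probability.* For $a$ in the domain of $\pi_{xy}$, put $b=\pi_{xy}(a)$ and $Z_a=X_{xa}C_xC_yX_{yb}^T$. Group the terms by $b$, and apply (B.7), the Cauchy–Schwarz inequality and (B.6):

$$
\sum_a\tau(Z_a)=\tau(C_xC_yY_y)-\sum_b\tau(\Delta_{xyb}C_xC_yX_{yb}^T)\ge\frac{\alpha^2}8-\frac{\alpha^3}{32}\cdot\frac2\alpha=\frac{\alpha^2}{16}.
$$

The ranks of the $Z_a$ sum to at most $2n$, so (B.5) gives $\sum_a\|Z_a\|_2^2\ge2^{-9}\alpha^4$. By cyclicity of the trace,

$$
\tau(A_{xa}B_{yb})=2^{-8}\alpha^6\|Z_a\|_2^2 .
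$$

Thus each pair satisfying (B.6) contributes at least $2^{-17}\alpha^{10}$ to the average in Lemma B.1(ii). All other pairs contribute non-negative amounts. The average is therefore at least $2^{-18}\alpha^{10}$, which exceeds $\gamma^r$ by (B.1). ∎

## C Proof of Theorem 2

### C.1 Rational structures give Krylov tuples

Complexify the spaces $S_i$, which does not change $J$. In a rational structure, $\langle\varphi_{i,k},\varphi_{j,l}\rangle$ depends only on $i$, $j$ and $k-l$. The assignments $\varphi_{i,k}\mapsto\varphi_{i,k+1}$, $k<n_i$, therefore define an isometry. Extend it to a unitary operator $U$ on $\sum_iS_i$. Then

$$
S_i=\{p(U)\varphi_{i,1}:\ \deg p<n_i\}.
$$

After multiplying $U$ by a unimodular constant, we may assume that $I-U$ is invertible. For $n_i\ge1$, put

$$
H=\mathrm i(I+U)(I-U)^{-1},\qquad v_i=(I-U)^{n_i-1}\varphi_{i,1}.
$$

The matrix $H$ is Hermitian. The polynomials $(1+z)^k(1-z)^{n_i-1-k}$, $0\le k<n_i$, form a basis of the polynomials of degree below $n_i$. Hence $S$ is a Krylov tuple of type $n$.

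### C.2 Splitting a Krylov tuple

Call $\sum_i\dim S_i$ the *size* of a tuple. The next proof combines a separator argument in the style of Har-Peled (2011) with the singular value bound for low displacement rank (Beckermann and Townsend, 2017). The rational function is of the type introduced by Newman (1964).

**Lemma C.1.** *Let $S$ be a Krylov tuple of size $D>8(m+1)$. There are Krylov tuples $S'$ and $S''$, each of size at most $7D/8$, such that $\dim S_i'+\dim S_i''\le\dim S_i$ for all $i$ and*

$$
J(S)\le J(S')+J(S'')+C_0\lambda_0c^2(m+1)\log D ,
$$

*where $C_0$ is an absolute constant.*

**Proof.** We may assume that $H$ has at most $D$ eigenvalues. Let $H_i$ be the compression of $H$ to $S_i$. We have $p(H_i)v_i=p(H)v_i$ whenever $\deg p<\dim S_i$. Thus $v_i$ is cyclic for $H_i$, and $H_i$ has simple eigenvalues. Also, $(H-H_i)|_{S_i}$ has rank at most one.

Call the eigenvalues of $H_0,\dots,H_m$ *nodes*. There are $D$ nodes, counted with multiplicity, and no multiplicity exceeds $m+1$.

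*Choice of the cut.* Take a shortest closed interval containing at least $D/8$ nodes. It has positive length, and after an affine change of $H$ it is $[-1,1]$. The interval $[-2,2]$ is covered by three shorter intervals, so it contains fewer than $3D/8$ nodes.

The nodes and the eigenvalues of $H$ have at most $2D$ absolute values in total. Choose $\rho\in(1,2)$ at distance at least $1/(4D+2)$ from all of them, and replace $H$ by $H/\rho$. Put $\delta=1/(8D+4)$. Every node and every eigenvalue $x$ is now either *inner*, with $|x|\le1-\delta$, or *outer*, with $|x|\ge1+\delta$. The number of inner nodes lies between $D/8$ and $3D/8$.

*The two pieces.* Let $E',E''$ be the inner and outer spectral projections of $H$. Let $\Pi_i',\Pi_i''$ be those of $H_i$, so that $\Pi_i=\Pi_i'+\Pi_i''$. Define

$$
S_i'=E'\operatorname{ran}\Pi_i',\qquad S_i''=E''\operatorname{ran}\Pi_i'' .
$$

Suppose that $H_i$ has $n_i'$ inner eigenvalues, and let $\chi_i$ be the monic polynomial whose roots are its outer eigenvalues. Then

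$$
\operatorname{ran}\Pi_i'=\{p(H)\chi_i(H)v_i:\ \deg p<n_i'\}.
$$

Since $E'$ commutes with $H$, the space $S_i'$ is a Krylov space of $H$ generated by $E'\chi_i(H)v_i$, of dimension at most $n_i'$. The same argument applies to $S_i''$. The claims about dimensions and sizes follow.

*Leakage across the cut.* Let $Z$ be the restriction of $E''$ to $\operatorname{ran}\Pi_i'$. Let $A$ be the restriction of $H$ to $\operatorname{ran}E''$, and $B$ the restriction of $H_i$ to $\operatorname{ran}\Pi_i'$. Then $\|Z\|\le1$ and $\operatorname{rank}(AZ-ZB)\le1$.

Put $l_0=\lceil\log_2(3/\delta)\rceil$, $h=2l_0+1$, and

$$
a(x)=\prod_{|l|\le l_0}\big(1-x-2^l(1+x)\big),\qquad b(x)=\prod_{|l|\le l_0}\big(1-x+2^l(1+x)\big).
$$

The number $w=(1-x)/(1+x)$ lies in $[\delta/3,3/\delta]$ at inner points and in $[-3/\delta,-\delta/3]$ at outer points. We have

$$
\frac{a(x)}{b(x)}=\prod_{|l|\le l_0}\frac{w-2^l}{w+2^l}.
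$$

At an inner point, every factor has modulus at most 1, and a factor with $1/2\le2^l/w\le2$ has modulus at most $1/3$. Hence $b\ne0$ and $|a/b|\le1/3$ at inner points. Likewise, $a\ne0$ and $|b/a|\le1/3$ at outer points.

For $k\ge1$, there are polynomials $c_l$ such that

$$
a(x)^kb(y)^k-b(x)^ka(y)^k=(x-y)\sum_{l=0}^{kh-1}x^lc_l(y).
$$

Consequently,

$$
a(A)^kZb(B)^k-b(A)^kZa(B)^k=\sum_{l=0}^{kh-1}A^l(AZ-ZB)c_l(B)
$$

has rank at most $kh$. Multiply by $a(A)^{-k}$ on the left and by $b(B)^{-k}$ on the right. Since $A$ and $B$ are Hermitian, this shows that $Z$ is within $9^{-k}$, in operator norm, of a matrix of rank at most $kh$. Summing the singular values gives

$$
\|E''\Pi_i'\|_1\le h\sum_{k\ge0}9^{-k}\le2h .
$$

Interchanging $a$ and $b$ gives $\|E'\Pi_i''\|_1\le2h$.

*Comparison of variances.* Put $X_i=E'\Pi_i'E'+E''\Pi_i''E''$. The identity

$$
\Pi_i'-E'\Pi_i'E'=E''\Pi_i'+E'\Pi_i'E''
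$$

and its counterpart for $\Pi_i''$ give $\|\Pi_i-X_i\|_1\le8h$. Moreover, $X_i$ is a positive contraction with range in $S_i'\oplus S_i''$, so it is dominated by the projection onto that space. Lemma 1(b) yields

$$
J(S)\le J(S')+J(S'')+8\lambda_0c^2(m+1)h .
$$

Since $h=O(\log D)$, the lemma follows. ∎

### C.3 The upper bound

Start from a rational structure with $n_j\le\nu_jn_0$. Apply Lemma C.1 repeatedly until every piece has size at most $L$.

For $k\ge0$, consider the pieces encountered whose size lies in $(L(8/7)^k,L(8/7)^{k+1}]$. None of them descends from another, so their sizes sum to at most $|n|$. There are thus at most $|n|(7/8)^k/L$ of them. The total cost of all splits is at most

$$
C_0\lambda_0c^2(m+1)\frac{|n|}L\sum_{k\ge0}\Big(\frac78\Big)^k(\log L+k+1)\le C\lambda_0c^2(m+1)\,|n|\,\frac{\log L}L .
$$

The types of the final pieces sum to at most $n$ in each component. Add pieces of type $(1,0,\dots,0)$ until the target dimensions sum to $n_0$. The numbers of pieces of each type, divided by $n_0$, are then feasible in (6). Dividing by $n_0\lambda_0$ and using $|n|\le(m+1)n_0$ proves the upper bound.

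### C.4 The lower bound

The feasible set of (6) is a rational polytope, so there is a rational optimizer. After clearing denominators, it suffices to prove the following claim.

*Given Krylov tuples $S^p$ of types $s^p$, $p=1,\dots,r$, with $\sum_ps_0^p\ge1$, there are rational structures with orders $n_i=2\sum_ps_i^p$ whose total variances have lower limit at least $2\sum_pJ(S^p)$.*

Let $H^p$ and $v_i^p$ generate $S^p$. Choose distinct points $\zeta_p$ on the open upper half of the unit circle. Regard the direct sum of the underlying complex spaces as a real space $\mathbb R^d$. The tuple $\bigoplus_pS^p$ then has total variance $2\sum_pJ(S^p)$. For $\eta>0$, define an orthogonal matrix, vectors and real subspaces by

$$
U=\bigoplus_p\zeta_pe^{\mathrm i\eta H^p},\qquad w_i=\bigoplus_p\eta^{-s_i^p}v_i^p,\qquad T_i=\operatorname{Span}_{\mathbb R}\{U^kw_i:\ 0\le k<n_i\}.
$$

Fix $i$, $p$, an integer $0\le k<s_i^p$ and a number $\xi\in\mathbb C$. Hermite interpolation at the points $\zeta_{p'}$ and their conjugates gives a real polynomial $a$ of degree below $n_i$ such that

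$$
a(z)=\xi\Big(\frac{z-\zeta_p}{\mathrm i\zeta_p}\Big)^k+O\big((z-\zeta_p)^{s_i^p}\big)\quad\text{near }\zeta_p,
$$

and such that $a$ vanishes to order at least $s_i^{p'}$ at every other $\zeta_{p'}$.

As $\eta\to0$, component $p$ of the vector $\eta^{s_i^p-k}a(U)w_i\in T_i$ tends to $\xi(H^p)^kv_i^p$. Its other components are $O(\eta)$. Thus every vector of $\bigoplus_pS_i^p$ is a limit of vectors from $T_i$, and Lemma 1(c) gives

$$
\liminf_{\eta\to0}J(T)\ge2\sum_pJ(S^p).
$$

It remains to approximate $T$, for fixed $\eta$, by structures with a single input. Take white noise of unit variance as input. For $M>\max_in_i$, use the FIR filters

$$
F_i(q)=M^{-1/2}\sum_{l=1}^d\sum_{t=0}^{M-1}(U^{-t}w_i)_l\;q^{-2lM-t}.
$$

If $n_i>0$, then $F_i\ne0$, so the regressors of module $i$ are linearly independent. Blocks with different $l$ do not overlap after the delays $1,\dots,n_i$. Hence

$$
\mathrm E[\varphi_{i,k}\varphi_{j,k'}]=\Big(1-\frac{|k-k'|}M\Big)\langle U^kw_i,U^{k'}w_j\rangle .
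$$

As $M\to\infty$, this Gram matrix converges to that of the vectors spanning the $T_i$. Represent both families by the columns of the square roots of their Gram matrices, which converge as well. Lemma 1(c) gives $\liminf_MJ\ge J(T)$. This proves the claim, and hence $V_L\le V_{\rm rat}$.

### C.5 Computability

For rational $\Lambda$ and fixed $s$, the function $J$ is rational, with rational coefficients, in the real and imaginary parts of the entries of $H,v_0,\dots,v_m$. The conditions $\dim S_i=s_i$ are semialgebraic, and $0\le W(s)\le\lambda_0s_0$. Quantifier elimination (Tarski, 1951) therefore computes $W(s)$ to any accuracy. The same is then true of $V_L$, and the error bound determines how large $L$ must be. ∎
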